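\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\vp}{\varphi}
\newcommand{\Si}{\Sigma}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{The Para-Gaussian Law of a Random Neural Network\\ Determines Its Architecture}
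\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian limit of a wide random neural network says little about the network: architectures of every depth can share the same limit. We prove that the first correction to this limit says almost everything. For networks built from ReLU, tanh or any of a large class of activations, the limiting kernel and the order $1/n$ fourth cumulant of a \emph{single output} determine the depth, the width of every layer, and the activation function of every layer up to sign symmetries and an affine term. The competing network may have any depth and any continuous, non-affine activations of polynomial growth, and only unit norm inputs are used. For bias-free ReLU and tanh networks the affine term is determined too. We also show that \emph{one draw} of the random function, evaluated at $O(n^2)$ inputs, is enough to tell two architectures apart. The proof removes the layers one at a time, using the singularities of the cumulant at linearly dependent inputs.
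\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Is it determined by\ldots & the Gaussian limit? & the para-Gaussian correction?\\
\midrule
Depth & no & yes\\
Width of each layer & no & yes\\
Kernel of each hidden layer & no & yes\\
Activation of each layer & no & yes, up to signs and an affine term\\
\bottomrule
\end{tabular}
\caption{\footnotesize What the law of one output neuron on the unit sphere reveals about a wide random network. The first column is illustrated by Proposition \ref{prop:example}, and the second is Theorem \ref{thm:main}.}
\end{table}

\subsection{What the Gaussian limit forgets}

As its width $n$ grows, a randomly initialized neural network converges to a Gaussian process \cite{Nea96,LBN18,MRH18}. Most of the architecture is lost in this limit. The relative widths of the layers disappear, and so do the signs of the Hermite coefficients of the activations. On normalized inputs even the depth disappears, because the kernel of any deep network is also the kernel of a network with one hidden layer and a square integrable activation \cite{DFS16,SAD22}.

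This is one reason for studying finite width corrections. Nica and Ortmann \cite{NO26} show that, up to an error $O(n^{-2})$ in total variation, a network follows a \emph{para-Gaussian} law: a Gaussian density multiplied by a Hermite polynomial whose coefficients are the fourth cumulants. They also give a recursion that computes these cumulants from the architecture, for several inputs and a general activation.

How much of the lost information does this one correction restore? Each layer adds a term to the fourth cumulant, but only the sum is observed, and for a single output only its symmetrization. One might therefore expect that deeper networks need higher cumulants to be identified. We show that, for most activations in use, the fourth cumulant is enough at every depth. In this sense the recursion of \cite{NO26} can be run backwards, even when neither the activations nor the number of steps is known.

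\subsection{Outline and Contributions}

\begin{itemize}
\item[\S\ref{sec:defs}] We define the networks and their para-Gaussian data.
\item[\S\ref{sec:rigidity}] We state the main result, Theorem \ref{thm:main}: these data determine the architecture.
\item[\S\ref{sec:onedraw}] We state Theorem \ref{thm:onedraw}, on telling architectures apart from one draw of the network.
\item[\S\ref{sec:literature}] We compare with earlier work.
\item[\S\ref{sec:more}] We write the fourth cumulant as a sum over layers, construct networks of every depth with the same Gaussian limit, and complete the identification for ReLU and tanh.
\item[\S\ref{sec:proof-main}] Proof of Theorem \ref{thm:main}.
\item[\S\ref{sec:proof-onedraw}] Proof of Theorem \ref{thm:onedraw}.
\end{itemize}

\subsection{Random networks and their para-Gaussian data}
\label{sec:defs}

Throughout, $G$ is a standard Gaussian. We write $\wh\vp(k):=\E[\vp(G)\mathrm{He}_k(G)]/\sqrt{k!}$ for the Hermite coefficients of a function $\vp$.

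\begin{defn}
\label{def:arch}
An {\bf architecture} $\cA$ consists of a depth $L\geq1$, inverse relative widths $\la_1,\ldots,\la_L>0$, bias variances $\be_0,\ldots,\be_L\in[0,1)$, and activations $\vp_1,\ldots,\vp_L$. The activations are continuous, polynomially bounded and not affine, and $\be_\ell+\E[\vp_\ell(G)^2]=1$ for $1\leq \ell\leq L$. Given widths $n_\ell$ with $n/n_\ell\to\la_\ell$ as $n\to\infty$, the network acts on unit vectors $x$ by
\[
z^0_j(x)=\sqrt{\be_0}\,b^0_j+\sqrt{1-\be_0}\,\langle w^0_j,x\rangle,\qquad
z^\ell_j(x)=\sqrt{\be_\ell}\,b^\ell_j+\frac1{\sqrt{n_\ell}}\sum_{i=1}^{n_\ell}w^\ell_{ji}\,\vp_\ell\big(z^{\ell-1}_i(x)\big),
\]
where all weights and biases are independent standard Gaussians. The {\bf output} is the scalar function $z:=z^L_1$.
\end{defn}

The normalization only fixes the scale of the output, since the scale of a hidden layer can be absorbed into the next activation. The law of $z$ on finitely many inputs depends only on their Gram matrix. We assume that the input dimension is at least $4$.

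Call a non-constant power series with non-negative coefficients summing to $1$ a \emph{pgf}. The infinite width covariance of layer $\ell$ at inputs $x,x'$ is $K_\ell(\langle x,x'\rangle)$, for the pgfs
\[
K_0(t):=\be_0+(1-\be_0)t,\qquad K_\ell:=f_\ell\circ K_{\ell-1},\qquad f_\ell(t):=\be_\ell+\sum_{k\geq0}\wh{\vp_\ell}(k)^2\,t^k .
\]
Let $\Omega\subset\R^6$ be the open convex set of positive definite $4\times4$ matrices $\rho$ with unit diagonal. Its coordinates are $\rho_{ij}=\rho_{ji}$ for $i\ne j$, and we put $\partial_{ij}:=\partial/\partial\rho_{ij}$.

\begin{defn}
The {\bf para-Gaussian data} of $\cA$ are the kernel $K:=K_L$ and the rescaled fourth cumulants
\[
\ka(\rho):=\lim_{n\to\infty}n\,\mathrm{cum}\big(z(x_1),z(x_2),z(x_3),z(x_4)\big),\qquad
\ka_*:=\lim_{n\to\infty}n\,\mathrm{cum}\big(z(x),z(x),z(x),z(x)\big),
\]
where $x_1,\ldots,x_4$ have Gram matrix $\rho\in\Omega$.
\end{defn}

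These limits exist by Proposition \ref{prop:formula}.

\subsection{Recovering the architecture}
\label{sec:rigidity}

Call a function $\vp$ {\bf rough} if $\limsup_k|\wh\vp(k)|^{1/k}=1$. This is a weak requirement. Since $|\mathrm{He}_k|/\sqrt{k!}\leq e^{O(\sqrt k)}$ on compact subsets of $\C$, every function that does not extend to an entire function is rough.

\begin{assumption}
\label{ass:rough}
For each $\ell$:
\begin{enumerate}
\item[(a)] $\vp_\ell$ is rough, and each of its even and odd parts is either rough or a polynomial of degree at most $2$;
\item[(b)] $f_\ell'>0$ on $[-\frac12,0]$.
\end{enumerate}
\end{assumption}

\begin{rem}
Part (b) holds for every monotone activation, since $f_\ell'(t)$ is the integral of a bivariate Gaussian density against $d\vp_\ell\otimes d\vp_\ell$. So the assumption holds for ReLU, leaky ReLU, ELU, SELU, softplus, tanh, hard tanh and the sigmoid, with any gains and in any combination across layers. It also holds for SiLU, whose derivative is $\frac12$ plus an odd function bounded by $0.6$: on $[-\frac12,0]$, $f_\ell'$ is then at least a positive multiple of $\frac14-\frac12(0.6)^2$.
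\end{rem}

Replacing $\vp_\ell(x)$ by $\pm\vp_\ell(\pm x)$ does not change the law of the network at any width. We call this a \emph{sign change}. Objects belonging to a second architecture $\wt\cA$ carry a tilde.

\begin{thm}
\label{thm:main}
Let $\cA$ satisfy Assumption \ref{ass:rough}, and let $\wt\cA$ be \emph{any} architecture. Suppose that $\wt K=K$ and $\wt\ka=\ka$. Then:
\begin{enumerate}
\item[(i)] The depths agree: $\wt L=L$.
\item[(ii)] The widths agree: $\wt\la_\ell=\la_\ell$, that is $\wt n_\ell/n_\ell\to1$, for $1\leq\ell\leq L$.
\item[(iii)] The hidden kernels agree: $\wt K_\ell=K_\ell$ for $0\leq\ell\leq L$.
\item[(iv)] The activations agree: after sign changes, $\wt\vp_\ell-\vp_\ell$ is constant for $\ell<L$, and $\wt\vp_L(x)-\vp_L(x)$ is either a constant or a constant minus $2\wh{\vp_L}(1)x$.
\end{enumerate}
The same holds if $\wt\ka=\ka$ is weakened to $D\wt\ka=D\ka$, where $D:=\partial_{13}\partial_{14}\partial_{23}\partial_{24}$.
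\end{thm}

We call $\wt\cA$ a {\bf twin} of $\cA$ if (i)--(iv) hold. For the two most familiar activations, the freedom left in (iv) can be removed.

\begin{cor}
\label{cor:exact}
Suppose that $\be_1=\cdots=\be_L=0$ and that either
\begin{enumerate}
\item[(a)] every $\vp_\ell$ is the normalized ReLU $\sqrt2\max\{x,0\}$, or
\item[(b)] every $\vp_\ell$ is rough, odd, non-decreasing, and concave on $[0,\infty)$, as is $\tanh$ with any gain.
\end{enumerate}
Then every architecture with the same para-Gaussian data $(K,\ka,\ka_*)$ equals $\cA$ up to sign changes.
\end{cor}

\begin{rem}[What is not proved]
Activations such as GELU, erf, $\sin$ and polynomials are not rough. They are allowed in $\wt\cA$ but not in $\cA$, and we do not know whether Assumption \ref{ass:rough} can be dropped. Outside Corollary \ref{cor:exact}, we do not know whether twins that differ by more than sign changes can have the same data. We give no quantitative stability estimate.
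\end{rem}

\begin{rem}[Proof sketch of Theorem \ref{thm:main}]
Up to terms killed by $D$, the cumulant $\ka$ is a sum of one term per layer. The term of layer $\ell$ is a Gaussian integral of four copies of $\vp_\ell$, multiplied by a weight that depends on the later layers. A non-linear layer makes four dependent inputs independent. So, at the points of $\partial\Omega$ that we use, only the first layer's term can be singular.

We use two kinds of boundary point. When the inputs are the corners of a \emph{rectangle}, the first term is singular by Pringsheim's theorem. The Gaussian integrals satisfy a second order PDE, and this forces the weights of the two networks to be proportional. The first hidden kernel is then known up to an affine map.

When three inputs form an equilateral \emph{triangle} on a great circle, the singular part is linear in the activation at the fourth input. This gives access to the Hermite coefficients of $\vp_1$, with their signs, and to $\la_1$. We then subtract the first term and change variables, so that the second layer becomes the first.
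\end{rem}

\subsection{Telling architectures apart from one draw}
\label{sec:onedraw}

Cumulants are averages over many networks. The next theorem shows that the part of $\ka$ used in Theorem \ref{thm:main} can be measured on one network, treated as a black box. For a finite set of inputs $X$, write $z(X):=(z(x))_{x\in X}$.

\begin{thm}
\label{thm:onedraw}
Let $\cA$ satisfy Assumption \ref{ass:rough}, and let $\wt\cA$ be an architecture that is not a twin of $\cA$.
\begin{enumerate}
\item[(i)] For almost every $\rho\in\Omega$, a set $X$ of four inputs with Gram matrix $\rho$ satisfies
\[
\liminf_{n\to\infty}\ n\,d_{TV}\big(z(X),\wt z(X)\big)>0 .
\]
\item[(ii)] For every $\eps>0$ there are a constant $B$ and sets $X_n$ of at most $Bn^2$ inputs, in dimension $|X_n|$, such that
\[
\liminf_{n\to\infty}\ d_{TV}\big(z(X_n),\wt z(X_n)\big)\geq1-\eps .
\]
\end{enumerate}
\end{thm}

The test in (ii) thresholds an explicit polynomial of degree at most four in the outputs. It does not learn any weights.

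\subsection{Related work}
\label{sec:literature}

\subsubsection{From the architecture to the law}

Recursions for the order $1/n$ cumulants go back to Yaida \cite{Yai20} and to Roberts, Yaida and Hanin \cite{RYH22}, and were made rigorous by Hanin \cite{Han24}. Celli \cite{Cel26} and Nica and Ortmann \cite{NO26} prove that the resulting Edgeworth expansions hold in total variation. These works compute the law from the architecture, and ours treats the inverse problem. Proposition \ref{prop:formula} is the leading order of the recursion in \cite[Theorem 1.18]{NO26}, unrolled and with layer-dependent activations. We do not claim it as new.

Several inputs are essential. The exact law of a bias-free ReLU network at one input \cite{HN20,ZP21} is unchanged when the hidden widths are permuted, while Theorem \ref{thm:main} recovers their order.

\subsubsection{Depth at infinite width}

The correspondence between activations and pgfs is due to Daniely, Frostig and Singer \cite{DFS16}. Simon, Anand and DeWeese \cite{SAD22} use it to realize every dot-product kernel with one hidden layer, with arbitrary signs on the Hermite coefficients. Bietti and Bach \cite{BB21} and Pleiss and Cunningham \cite{PC21} describe other senses in which infinite width erases depth. Theorem \ref{thm:main} shows that, under Assumption \ref{ass:rough}, this non-uniqueness is gone at the next order in $1/n$.

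\subsubsection{Identifying the weights of a network}

A different inverse problem asks whether the function computed by a network determines its weights, when the activation is known \cite{Sus92,Fef94,RK20,VB22}. In particular, Fefferman \cite{Fef94} reads the layers of a tanh network from the complex singularities of its output. We borrow the idea that singularities sort the layers. Our setting differs in that the activations are unknown, the data are an average over the weights, and the singularities lie in the space of Gram matrices.

The tools from complex analysis are classical. Lemma \ref{lem:extension}(a) is a form of Zerner's theorem \cite{Zer71}. Part (b) is an elementary case of the propagation of holomorphic extendability along complex curves, for which see \cite{HT83}.

\subsection{AI Disclosure}

This paper, including its proofs, was written by Claude, an AI system. It relies on no numerical experiments.

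\section{More Results}
\label{sec:more}

\subsection{The fourth cumulant as a sum over layers}

For a pgf $g$ and a matrix $\rho$, let $g[\rho]$ be the matrix with entries $g(\rho_{ij})$. By the Schur product theorem, $g[\cdot]$ maps positive definite correlation matrices to positive definite correlation matrices. On inputs $x_1,x_2,\ldots$, the neurons of layer $\ell\ge1$ are conditionally i.i.d.\ centred Gaussian vectors with the random covariance
\[
\Si^\ell_{ij}:=\be_\ell+\frac1{n_\ell}\sum_{m=1}^{n_\ell}\vp_\ell\big(z^{\ell-1}_m(x_i)\big)\,\vp_\ell\big(z^{\ell-1}_m(x_j)\big).
\]
Set $\chi_\ell:=\frac12\E[\vp_\ell(G)^2(G^2-1)]$ and
\begin{equation}
\label{eq:A}
A_\ell:=\prod_{m=\ell+1}^L f_m'\circ K_{m-1},\qquad\text{so that}\qquad K'=A_\ell\,K_\ell' .
\end{equation}
The following central limit theorem is standard (compare \cite{Han24,Tre23}). Appendix \ref{app:clt} gives a proof in our setting.

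\begin{lem}
\label{lem:clt}
Fix finitely many linearly independent inputs, with Gram matrix $\rho$. Then $\sqrt n(\Si^L-K[\rho])$ converges in law, with all moments, to the centred Gaussian matrix $\Xi$ given by
\[
\Xi_{ij}=\sum_{\ell=1}^L\sqrt{\la_\ell}\Big(A_\ell(\rho_{ij})\,\zeta^\ell_{ij}+B_\ell(\rho_{ij})\big(\zeta^\ell_{ii}+\zeta^\ell_{jj}\big)\Big)\quad(i\neq j),\qquad
\Xi_{ii}=\sum_{\ell=1}^L\sqrt{\la_\ell}\,\zeta^\ell_{ii}\prod_{m>\ell}\chi_m .
\]
Here the $B_\ell$ are real analytic functions on $(-1,1)$ that depend only on $\cA$. The $\zeta^\ell$ are independent centred Gaussian matrices, and $\zeta^\ell$ has the same covariance as $(\vp_\ell(Z_i)\vp_\ell(Z_j))_{ij}$ with $Z\sim\mathcal N(0,K_{\ell-1}[\rho])$.
\end{lem}

For $\rho\in\Omega$ define
\begin{align}
M_\vp(\rho)&:=\E_{Z\sim\mathcal N(0,\rho)}\big[\vp(Z_1)\vp(Z_2)\vp(Z_3)\vp(Z_4)\big],\notag\\
W_\ell(\rho)&:=A_\ell(\rho_{12})A_\ell(\rho_{34})+A_\ell(\rho_{13})A_\ell(\rho_{24})+A_\ell(\rho_{14})A_\ell(\rho_{23}),\notag\\
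U(\rho)&:=\sum_{\ell=1}^L\la_\ell\,W_\ell(\rho)\,M_{\vp_\ell}\big(K_{\ell-1}[\rho]\big).\label{eq:U}
\end{align}
All three are invariant under permutations of the four indices.

Say that a function of $\rho$ has a \emph{leaf} at $i$ if it depends on at most one of the three variables $\rho_{ij}$, $j\ne i$. Every index occurs twice in $D=\partial_{13}\partial_{14}\partial_{23}\partial_{24}$, so $D$ kills every smooth function with a leaf.

\begin{prop}
\label{prop:formula}
The function $\ka$ exists and is real analytic on $\Omega$, and $D\ka=DU$. Moreover,
\begin{equation}
\label{eq:kurtosis}
\ka_*=3\sum_{\ell=1}^L\la_\ell\,\var\big[\vp_\ell(G)^2\big]\prod_{m>\ell}\chi_m^2 .
\end{equation}
\end{prop}

\begin{proof}
By conditional Gaussianity, the fourth cumulant of the output is the sum of $\cov[\Si^L_{ij},\Si^L_{kl}]$ over the three pairings $\{ij\,|\,kl\}$, as in \cite[Corollary 1.12]{NO26}. Lemma \ref{lem:clt} then gives \eqref{eq:kurtosis} and
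\begin{equation}
\label{eq:kappa-Xi}
\ka=\cov[\Xi_{12},\Xi_{34}]+\cov[\Xi_{13},\Xi_{24}]+\cov[\Xi_{14},\Xi_{23}].
\end{equation}
This is analytic, because Gaussian integrals of polynomially bounded functions are analytic in a positive definite covariance.

Now expand $\cov[\Xi_{12},\Xi_{34}]$. A term containing $\zeta^\ell_{33}$ involves the index $4$ only through $B_\ell(\rho_{34})$, so it has a leaf. The same goes for terms containing the other diagonal entries. The remaining terms are $\la_\ell A_\ell(\rho_{12})A_\ell(\rho_{34})\cov[\zeta^\ell_{12},\zeta^\ell_{34}]$, and this covariance is $M_{\vp_\ell}(K_{\ell-1}[\rho])$ minus a function of $(\rho_{12},\rho_{34})$. Hence $\ka-U$ is a sum of functions with leaves.
\end{proof}

\subsection{Networks of every depth with the same Gaussian limit}

The shallow networks of \cite{DFS16,SAD22} have square integrable activations, which need not be polynomially bounded. The next example shows that the kernel fails to determine the depth even within the class covered by Theorem \ref{thm:main}.

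\begin{prop}
\label{prop:example}
Fix $\gamma\in(\frac12,1)$. For every $L\geq1$ there is a bias-free architecture of depth $L$, with the same activation in all layers, that satisfies Assumption \ref{ass:rough} and has kernel $K(t)=1-(1-t)^\gamma$.
\end{prop}

\begin{proof}
The pgfs $F_\gamma(t):=1-(1-t)^\gamma=\sum_{k\geq1}p_kt^k$ satisfy $F_\gamma\circ F_{\gamma'}=F_{\gamma\gamma'}$, $p_k\asymp k^{-1-\gamma}$ and $F_\gamma'>0$. Since $\gamma^{1/L}\in(\frac12,1)$, it suffices to find, for each $\gamma\in(\frac12,1)$, a continuous $\vp$ of at most linear growth with $\wh\vp(0)=0$ and $\wh\vp(k)^2=p_k$.

Let $\alpha:=\gamma-\frac12$ and $g(x):=(c_0+c_1\,\mathrm{sgn}\,x)|x|^\alpha$. The identity $xg'=\alpha g$ and Gaussian integration by parts give the first of the two recursions
\[
\wh g(k+2)^2=\frac{(k-\alpha)^2}{(k+1)(k+2)}\,\wh g(k)^2,\qquad p_{k+2}=\frac{(k-\alpha)^2-\frac14}{(k+1)(k+2)}\,p_k\qquad(k\geq1).
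\]
For $s>\gamma$ put $m(s):=\prod_{j\geq0}\big(1-\frac14(s+2j-\alpha)^{-2}\big)^{-1/2}$. Then $m(k)^2\wh g(k)^2$ obeys the same recursion as $p_k$. Choose $c_0,c_1$ so that the two sequences agree at $k=1,2$. They then agree for all $k\geq1$.

Each factor of $m$ is a power series in $(s+2j-\alpha)^{-2}$ with positive coefficients, so $m$ is completely monotone. By Bernstein's theorem, $m(k)=\int_{(0,1]}r^k\,\pi(dr)$ for $k\geq1$, where $\pi$ is a positive measure with $\int r\,\pi(dr)<\infty$. Define
\[
\vp(x):=\int\big(T_rg(x)-\wh g(0)\big)\,\pi(dr),\qquad T_rg(x):=\E\big[g\big(rx+\sqrt{1-r^2}\,G\big)\big].
\]
The integrand is bounded by $Cr(1+|x|)$. For $r\geq\frac12$ this is clear. For $r<\frac12$, the function $T_rg$ has Gaussian mean $\wh g(0)$, and its derivative is uniformly $O(r)$ because $g$ is H\"older continuous. So $\vp$ is continuous and has at most linear growth. Finally $\wh{T_rg}(k)=r^k\wh g(k)$, so $\wh\vp(0)=0$ and $\wh\vp(k)=m(k)\wh g(k)$ for $k\geq1$.
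\end{proof}

\subsection{ReLU Activation Function}

\begin{proof}[Proof of Corollary \ref{cor:exact}(a), given Theorem \ref{thm:main}]
For the normalized ReLU we have $\vp(x)-2\wh\vp(1)x=\vp(-x)$, so the second option in Theorem \ref{thm:main}(iv) is a sign change. Also $\wh\vp(0)=\pi^{-1/2}$. With $\bar\vp:=\vp-\pi^{-1/2}$ we may therefore assume that $\wt\vp_\ell=\bar\vp+m_\ell$ for constants $m_\ell$. The normalization gives $m_\ell^2+\wt\be_\ell=1/\pi$. We compute
\[
\var\big[\wt\vp_\ell(G)^2\big]=\var\big[\bar\vp(G)^2\big]+4m_\ell\,\E\big[\bar\vp(G)^3\big]+4m_\ell^2\,\E\big[\bar\vp(G)^2\big],\qquad
\wt\chi_\ell=1-\frac1\pi+\frac{m_\ell}{\sqrt\pi},
\]
where $\E[\bar\vp(G)^3]=\pi^{-1/2}+2\pi^{-3/2}>0$. On the range $|m_\ell|\leq\pi^{-1/2}$, both quantities are positive and have their unique maximum at $m_\ell=\pi^{-1/2}$. By \eqref{eq:kurtosis}, $\wt\ka_*=\ka_*$ forces $m_\ell=\pi^{-1/2}$, and so $\wt\be_\ell=0$, for every $\ell\geq1$. The input biases agree since $\wt K_0=K_0$.
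\end{proof}

\subsection{Tanh-like Activation Functions}

\begin{proof}[Proof of Corollary \ref{cor:exact}(b), given Theorem \ref{thm:main}]
Here $\wh{\vp_\ell}(0)=\be_\ell=0$ for $\ell\geq1$. So the normalization forces $\wt\be_\ell=0$ and makes the constants in (iv) vanish. It remains to exclude $\wt\vp_L=\psi:=\vp-2\wh\vp(1)x$, where $\vp:=\vp_L$.

The even function $\delta:=\psi^2-\vp^2=4\wh\vp(1)x\big(\wh\vp(1)x-\vp(x)\big)$ has Gaussian mean zero and is not identically zero. Since $\wh\vp(1)>0$ and $\vp(x)/x$ is non-increasing on $(0,\infty)$, the sign of $\delta$ changes once, from $-$ to $+$, as $|x|$ grows. Hence $\E[\delta(G)h(|G|)]\geq0$ for every non-decreasing $h$ of polynomial growth.

Taking $h(x)=x^2$ gives $\wt\chi_L\geq\chi_L$, and $\chi_L\geq0$ because $\vp^2$ is non-decreasing in $|x|$. Taking $h=\vp^2$ gives $\E[\psi^4-\vp^4]=\E[\delta^2+2\delta\vp^2]>0$. By \eqref{eq:kurtosis}, $\wt\ka_*>\ka_*$, which is a contradiction.
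\end{proof}

\section{Proof of Identifiability, Theorem \ref{thm:main}}
\label{sec:proof-main}

\subsection{\texorpdfstring{$M_\vp$}{M} and its derivatives}

Let $\cT:=\Omega+\imath\R^6\subset\C^6$ be the tube over $\Omega$. It is convex.

\begin{lem}
\label{lem:M}
Let $\vp$ be continuous and polynomially bounded. Then $M_\vp$ extends holomorphically to $\cT$ and satisfies
\begin{equation}
\label{eq:pde}
\partial_{12}\partial_{34}M_\vp=\partial_{13}\partial_{24}M_\vp=\partial_{14}\partial_{23}M_\vp .
\end{equation}
The coefficient of $\prod_{i<j}\rho_{ij}^{m_{ij}}$ in its Taylor series at $0$ is
\begin{equation}
\label{eq:coef}
\prod_{i<j}\frac1{m_{ij}!}\ \prod_{i=1}^4\sqrt{d_i!}\;\wh\vp(d_i),\qquad d_i:=\sum_{j\neq i}m_{ij}.
\end{equation}
\end{lem}

\begin{proof}
The Gaussian density $\gamma_\rho(z)=(2\pi)^{-4}\int e^{-\frac12u^T\rho u-\imath u\cdot z}\,du$ is holomorphic in $\rho\in\cT$. It is a multiple of $e^{-\frac12z^T\rho^{-1}z}$, and $\re\rho^{-1}$ is positive definite when $\re\rho$ is. So it has Gaussian decay in $z$, locally uniformly in $\rho$, and this gives the extension. The Fourier formula also gives the identity of Plackett and Price,
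\begin{equation}
\label{eq:price}
\partial_{ij}\gamma_\rho=\partial_{z_i}\partial_{z_j}\gamma_\rho .
\end{equation}
This implies \eqref{eq:pde}. At $0$, where $\gamma_\rho$ is the standard Gaussian density, it implies \eqref{eq:coef}.
\end{proof}

Equation \eqref{eq:pde} is linear, and it also holds for $M_\vp(g[\rho])$ when $g$ is an affine pgf.

\subsection{Regular and singular boundary points}

Let $p\in\partial\Omega$ be a matrix whose kernel is spanned by one vector $v$. Near $p$ the smallest eigenvalue is simple, so $\partial\Omega$ is smooth there. Its inner normal $\nu$ at $p$ has coordinates $\nu_{ij}=v_iv_j$. A vector field $X=\sum_{i<j}X_{ij}\partial_{ij}$ is \emph{transversal} at $p$ if $\sum_{i<j}X_{ij}(p)\nu_{ij}\neq0$.

\begin{defn}
A function that is holomorphic on the part of $\cT$ near $p$ is {\bf regular at $p$} if it extends holomorphically to a neighbourhood of $p$ in $\C^6$.
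\end{defn}

The intersection of $\cT$ with a ball centred at $p$ is convex and contains an open piece of $\Omega$. So identities between holomorphic functions that hold on $\Omega$ persist on this intersection. We use this without further comment. The next lemma is proved in Appendix \ref{app:extension}.

\begin{lem}
\label{lem:extension}
Let $p$ be as above.
\begin{enumerate}
\item[(a)] Let $u_1,\ldots,u_r$ be holomorphic on the part of $\cT$ near $p$. Let the vector fields $X_i$ and the functions $c_{ij}$ be holomorphic near $p$, with each $X_i$ transversal at $p$. If $X_iu_i+\sum_jc_{ij}u_j$ is regular at $p$ for every $i$, then every $u_i$ is regular at $p$.
\item[(b)] Let $u$ be holomorphic on $\cT$. Suppose that the segment from $p-e$ to $p+e$ lies in $\partial\Omega$ and that all its matrices have kernel $\R v$. If $u$ is regular at $p+e$, then $u$ is regular at $p$.
\end{enumerate}
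\end{lem}

Write $r(a,b,c)$ for the matrix with $\rho_{12}=\rho_{34}=a$, $\rho_{13}=\rho_{24}=b$ and $\rho_{14}=\rho_{23}=c$. Its eigenvalues are
\begin{equation}
\label{eq:eigs}
1+a\pm(b+c),\qquad 1-a\pm(b-c).
\end{equation}

\begin{defn}
A {\bf rectangle} is a matrix $r(a,b,c)$ with $a,b<1$ and $c=a+b-1>0$. For $\epsilon\in\{\pm1\}^3$, the {\bf triangle} $p_\epsilon$ is the matrix with $\rho_{ij}=-\frac12\epsilon_i\epsilon_j$ and $\rho_{i4}=0$ for distinct $i,j\leq3$.
\end{defn}

Both lie in $\partial\Omega$. The kernel of a rectangle is spanned by $(1,-1,-1,1)$, and that of $p_\epsilon$ by $(\epsilon_1,\epsilon_2,\epsilon_3,0)$. There are four triangles, since $p_{-\epsilon}=p_\epsilon$.

\begin{lem}
\label{lem:geometry}
Let $g$ be a pgf.
\begin{enumerate}
\item[(a)] If $g$ is not affine, then $g[p]\in\Omega$ for every rectangle and every triangle $p$.
\item[(b)] If $g$ is affine and $g(0)>0$, then $g[p]\in\Omega$ for every triangle $p$.
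\item[(c)] Apart from the four triangles, the compact set
\[
Q:=\big\{\rho\in\C^6:\ |\rho_{12}|,|\rho_{13}|,|\rho_{23}|\leq\tfrac12,\ \ \rho_{14}=\rho_{24}=\rho_{34}=0\big\}
\]
lies in $\cT$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a rectangle, $a$ and $b$ lie in $(c,1)$ and $a+b=1+c$. Apply \eqref{eq:eigs} to $r(g(a),g(b),g(c))$. Three of the eigenvalues are positive because $g$ is increasing on $[0,1]$. The fourth is $g(1)+g(c)-g(a)-g(b)$, which is positive by strict convexity. For a triangle, all entrywise powers of $p$ are positive semi-definite, and those of order at least $2$ are strictly diagonally dominant.

(b) Here $g[p_\epsilon]$ is a positive combination of $p_\epsilon$ and the all-ones matrix. These have no common null vector, since $\epsilon_1+\epsilon_2+\epsilon_3\neq0$.

(c) For $\rho\in Q$ and $v\in\R^4$ we have $v^T(\re\rho)v\geq v_4^2+\frac12\sum_{i<j\leq3}(|v_i|-|v_j|)^2$. If the left side vanishes for some $v\neq0$, then $|v_1|=|v_2|=|v_3|>0$ and $\re\rho_{ij}=-\frac12\mathrm{sgn}(v_iv_j)$ for $i<j\le 3$. Since $|\rho_{ij}|\leq\frac12$, the matrix $\rho$ is then a triangle.
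\end{proof}

\begin{lem}
\label{lem:singular}
If $\vp$ is rough and $g$ is an affine pgf, then $M_\vp(g[\rho])$ is not regular at any rectangle.
\end{lem}

\begin{proof}
The invertible affine map $g[\cdot]$ sends rectangles to rectangles and $\cT$ into $\cT$, so we may take $g(t)=t$. Fix a rectangle $r(a,b_0,c_0)$ and keep $a$ fixed. In the variables $s=b+c$ and $t=b-c$, write
\[
M_\vp\big(r(a,b,c)\big)=\sum_{i,j\geq0}q_{ij}\,s^it^j .
\]
By \eqref{eq:eigs}, this series converges for $|s|<1+a$ and $|t|<1-a$. By \eqref{eq:price}, $\partial_s$ and $\partial_t$ act on the density as
\[
\tfrac12(\partial_{z_1}+\partial_{z_2})(\partial_{z_3}+\partial_{z_4})\qquad\text{and}\qquad\tfrac12(\partial_{z_1}-\partial_{z_2})(\partial_{z_3}-\partial_{z_4}).
\]
At $s=t=0$ the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ are independent with the same law. So each $q_{ij}$ is a positive multiple of a square, and $q_{ij}\geq0$.

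The rectangle corresponds to $t_0=1-a$ and $s_0=t_0+2c_0\in(t_0,1+a)$. Suppose that $M_\vp$ is regular there. Pringsheim's theorem says that a power series with non-negative coefficients is singular at its radius of convergence. Applying it in $t$, with $s=s_0$, we find $t_1\in(t_0,s_0)$ with $\sum q_{ij}s_0^it_1^j<\infty$. Then $\sum q_{ij}t_1^{i+j}<\infty$. In other words, the Taylor series of $b\mapsto M_\vp(r(a,b,0))$ converges at $b=t_1$.

The coefficient of $b^{2N}$ in this series is $\sum_{i+j=2N}\partial_{13}^i\partial_{24}^jM_\vp/(i!\,j!)$, evaluated at $r(a,0,0)$. As before, each summand is non-negative. By \eqref{eq:price}, the summand with $i=j=N$ equals $(f^{(N)}(a)/N!)^2$, where $f(a):=\E[\vp(Z_1)\vp(Z_2)]=\sum_k\wh\vp(k)^2a^k$. So the Taylor series of $f$ at $a$ has radius at least $t_1>1-a$. Rearranging non-negative terms gives $\sum_k\wh\vp(k)^2R^k<\infty$ for some $R>1$, which contradicts roughness.
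\end{proof}

\subsection{Rectangles determine the first kernel}

Call two architectures \emph{matched} if $K=\wt K$ and $DU=D\wt U$ on $\Omega$. In this subsection and the next, $\cA$ and $\wt\cA$ are matched and $\cA$ satisfies Assumption \ref{ass:rough}. We abbreviate
\[
A:=A_1,\qquad W:=W_1,\qquad V(\rho):=\la_1M_{\vp_1}\big(K_0[\rho]\big),
\]
and likewise with tildes. The functions $V,\wt V$ are holomorphic on $\cT$ and satisfy \eqref{eq:pde}. The weights $W_\ell,\wt W_\ell$ are holomorphic wherever all $|\rho_{ij}|<1$.

For $\ell\geq2$, the pgfs $K_{\ell-1}$ and $\wt K_{\ell-1}$ are not affine. By Lemma \ref{lem:geometry}(a), the terms of $U$ and $\wt U$ with $\ell\geq2$ are therefore holomorphic near every rectangle and every triangle. Also, $U-\wt U$ is symmetric in the four indices, so every relabelling of $D$ kills it. It follows that, for $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}
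\label{eq:key}
\partial_{ik}\partial_{jk}\partial_{i4}\partial_{j4}\big(WV-\wt W\wt V\big)\quad\text{is regular at every rectangle and every triangle.}
\end{equation}

\begin{prop}
\label{prop:rectangle}
There is a constant $\mu>0$ with $A=\mu\wt A$ and $\wt K_1=1-\mu+\mu K_1$.
\end{prop}

\begin{proof}
Let $p$ be a rectangle. Its normal has $\nu_{14}=\nu_{23}=1$ and all other coordinates $-1$. So every $\partial_{ij}$ is transversal, and four applications of Lemma \ref{lem:extension}(a) to \eqref{eq:key} show that $WV-\wt W\wt V$ is regular at $p$. Both $W$ and $\wt W$ are positive at $p$. With $h:=W/\wt W$, the function $hV-\wt V$ is thus regular at $p$.

Apply $P:=\partial_{12}\partial_{34}-\partial_{14}\partial_{23}$, which kills $V$ and $\wt V$. We find that $XV+(Ph)V$ is regular at $p$, where
\[
X:=(\partial_{12}h)\,\partial_{34}+(\partial_{34}h)\,\partial_{12}-(\partial_{14}h)\,\partial_{23}-(\partial_{23}h)\,\partial_{14}.
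\]
By Lemma \ref{lem:singular}, $V$ is not regular at $p$. By Lemma \ref{lem:extension}(a), $X$ cannot be transversal, which means that
\[
(\partial_{12}+\partial_{34}+\partial_{14}+\partial_{23})h(p)=0 .
\]
The left side is the derivative in $a$ of $h(r(a,b,a+b-1))$. Using $\partial_{13}\partial_{24}-\partial_{14}\partial_{23}$ in place of $P$ shows that the derivative in $b$ vanishes too. So $h$ equals a constant $\mu^2$, with $\mu>0$, on the connected set of rectangles.

For $q:=A^2-\mu^2\wt A^2$, this says that
\[
q(a)+q(b)+q(a+b-1)=0\qquad\text{whenever } a,b<1<a+b .
\]
Applying $\partial_a\partial_b$ shows that $q''=0$ on $(0,1)$. Applying $\partial_a$ then shows that $q'=0$, and so $q=0$. Since $A,\wt A>0$ on $(0,1)$, we get $A=\mu\wt A$. Finally, \eqref{eq:A} and $K=\wt K$ give $\wt K_1'=\mu K_1'$, and both kernels equal $1$ at $1$.
\end{proof}

\subsection{Triangles determine the first activation and width}

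Put $\vp:=\vp_1$ and $\psi:=\wt\vp_1/\sqrt\mu$. Since $W=\mu^2\wt W$, we have $WV-\wt W\wt V=W\cM$, where
\begin{equation}
\label{eq:calM}
\cM(\rho):=\la_1M_\vp\big(K_0[\rho]\big)-\wt\la_1M_\psi\big(\wt K_0[\rho]\big)
\end{equation}
is holomorphic on $\cT$ and satisfies \eqref{eq:pde}. The next lemma removes the weight $W$ from \eqref{eq:key}.

\begin{lem}
\label{lem:unweight}
The function $\partial_{14}\partial_{24}\cM$ is regular at every triangle. If $L\geq2$, so is $\partial_{14}\cM$.
\end{lem}

\begin{proof}
Fix $\epsilon$. For $y\in\R^3$, let $p_\epsilon(y)$ be the matrix obtained from $p_\epsilon$ by setting $\rho_{i4}=y_i$. If $y$ is small and $y\cdot\epsilon=0$, then $p_\epsilon(y)$ lies in $\partial\Omega$ and has the same kernel as $p_\epsilon$. At such points $\partial_{12},\partial_{13},\partial_{23}$ are transversal. By \eqref{eq:key} and Lemma \ref{lem:extension}(a),
\begin{equation}
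\label{eq:key2}
\partial_{i4}\partial_{j4}(W\cM)\quad\text{is regular at }p_\epsilon(y)\qquad(i\neq j,\quad y\text{ small},\quad y\cdot\epsilon=0).
\end{equation}
If $L=1$, then $W=3$ and we are done.

Let $L\geq2$. Every pgf maps $[-\frac12,1)$ into itself, so $A>0$ on this interval by Assumption \ref{ass:rough}(b). In particular $W(p_\epsilon(y))>0$ for small $y$. Also $A=T'\circ K_1$, where neither $T:=f_L\circ\cdots\circ f_2$ nor $K_1$ is affine. So $A''>0$ on $(0,1)$, and $A'$ is not constant.

For $\{i,j,k\}=\{1,2,3\}$ set
\[
u_i:=\partial_{i4}\cM,\qquad \omega_i:=\frac{\partial_{i4}W}{W}=\frac{A(\rho_{jk})A'(\rho_{i4})}{W}.
\]
Since $\partial_{i4}\partial_{j4}W=0$, statement \eqref{eq:key2} says that
\[
R_{ij}:=\partial_{i4}u_j+\omega_iu_j+\omega_ju_i
\]
is regular at $p_\epsilon(y)$. Equation \eqref{eq:pde} gives $\partial_{ik}u_j=\partial_{ij}u_k$. Hence all derivatives of $u_j$ and $u_k$ cancel in the regular function
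\[
\partial_{ik}R_{ij}-\partial_{ij}R_{ik}
=X_iu_i+(\partial_{ik}\omega_j-\partial_{ij}\omega_k)\,u_i+(\partial_{ik}\omega_i)\,u_j-(\partial_{ij}\omega_i)\,u_k,
\]
where $X_i:=\omega_j\partial_{ik}-\omega_k\partial_{ij}$. For $i=1,2,3$ this is a system of the form in Lemma \ref{lem:extension}(a). The field $X_i$ is transversal at $p_\epsilon(y)$ exactly when
\[
\epsilon_j\,A(\rho_{ik})\,A'(y_j)\neq\epsilon_k\,A(\rho_{ij})\,A'(y_k).
\]
Here $A(\pm\frac12)>0$, the analytic function $A'$ is not constant, and $y_j,y_k$ are free coordinates on the plane $y\cdot\epsilon=0$. So all three fields are transversal for almost every small $y$ in this plane. For such a $y$, Lemma \ref{lem:extension}(a) shows that $u_1$ is regular at $p_\epsilon(y)$. Lemma \ref{lem:extension}(b), applied to the segment from $p_\epsilon(-y)$ to $p_\epsilon(y)$, shows that $u_1$ is regular at $p_\epsilon$. Then so is $\partial_{24}u_1$.
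\end{proof}

\begin{prop}
\label{prop:triangle}
Suppose that $\min(\be_0,\wt\be_0)=0$. Then $\be_0=\wt\be_0=0$ and $\la_1=\wt\la_1$. After a sign change, $\psi-\vp$ is a constant or, if $L=1$, possibly a constant minus $2\wh\vp(1)x$.
\end{prop}

\begin{proof}
Call an integer $k$ \emph{visible} if $k\geq2$, or if $k=1$ and $L\geq2$. Fix a visible $k$. For large $N\equiv k\pmod2$, consider the monomial
\begin{equation}
\label{eq:monomial}
\rho_{12}^{(N-k)/2}\ \rho_{13}^{(N+k)/2-1}\ \rho_{23}^{(N-k)/2+1}\ \rho_{14}\ \rho_{24}^{k-1}.
\end{equation}
Its degrees are $(d_1,d_2,d_3,d_4)=(N,N,N,k)$. By \eqref{eq:coef} and Stirling's formula, its coefficient in $M_\vp$ is
\begin{equation}
\label{eq:size}
\Gamma_{N,k}\,\wh\vp(N)^3\,\wh\vp(k),\qquad\text{where }\Gamma_{N,k}=2^{3N/2+o(N)}\text{ does not depend on }\vp .
\end{equation}
By Lemmas \ref{lem:unweight} and \ref{lem:geometry}(c), the function $\partial_{14}\partial_{24}\cM$ is holomorphic on a neighbourhood of $Q$, and so is $\partial_{14}\cM$ if $L\geq2$. This neighbourhood contains a polydisc whose first three radii exceed $\frac12$. By Cauchy's estimates there is a $\theta<1$ such that, for each visible $k$,
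\begin{equation}
\label{eq:cauchy}
\text{the coefficient of \eqref{eq:monomial} in $\cM$ is }O\big(\theta^N\Gamma_{N,k}\big).
\end{equation}

\emph{The biases.} Suppose that one of $\be_0,\wt\be_0$ is positive. By Lemma \ref{lem:geometry}(b) and (c), the corresponding term of \eqref{eq:calM} is itself holomorphic near $Q$. So \eqref{eq:cauchy} holds for the other term alone, after increasing $\theta$ if necessary. Let $\xi\in\{\vp,\psi\}$ be the activation in that unbiased term. Then \eqref{eq:size} gives $\wh\xi(N)^3\wh\xi(k)=O(\theta^N)$ for each $k\geq2$ and $N\equiv k$.

In each parity class, either some $\wh\xi(k)$ with $k\geq2$ is non-zero or all of them vanish. In both cases $\wh\xi(N)=O(\theta^{N/3})$. So one of the series $K_1,\wt K_1$ converges at some $t>1$, and by Proposition \ref{prop:rectangle} both do. Then $f_1$ converges at $K_0(t)>1$, which contradicts the roughness of $\vp$. Hence $\be_0=\wt\be_0=0$.

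\emph{The width and the signs.} Now $\wt K_1=1-\mu+\mu K_1$ says that $\wh\psi(k)=\sigma_k\wh\vp(k)$ for all $k\geq1$, with $\sigma_k\in\{\pm1\}$. By \eqref{eq:size} and \eqref{eq:cauchy},
\[
\wh\vp(N)^3\,\wh\vp(k)\,\big(\la_1-\wt\la_1\sigma_N\sigma_k\big)=O(\theta^N)\qquad(k\text{ visible},\ N\equiv k).
\]
Take a parity class in which $\vp$ is rough. Choose $N\to\infty$ in this class so that $|\wh\vp(N)|^{1/N}\to1$ and $\sigma_N$ has a fixed value $\sigma$. It follows that $\la_1=\wt\la_1\sigma\sigma_k$ for every visible $k$ in the class with $\wh\vp(k)\neq0$. Thus $\la_1=\wt\la_1$, and $\sigma_k=\sigma$ for all such $k$.

By Assumption \ref{ass:rough}(a), at least one class is rough, and a class that is not rough contains at most one $k\geq1$ with $\wh\vp(k)\neq0$. Sign changes multiply the even and odd parts of $\psi$ by independent signs. So after a sign change, $\wh\psi(k)=\wh\vp(k)$ for all visible $k$. When $L=1$ we still have $\wh\psi(1)=\pm\wh\vp(1)$.
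\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The last lemma lets us treat a hidden layer as if it were the input layer. The network only feeds that layer a restricted set of Gram matrices, but analyticity supplies the rest.

\begin{lem}
\label{lem:change}
Let $g$ be a pgf. Suppose that two architectures satisfy $K\circ g=\wt K\circ g$, and that $D$ kills $(U-\wt U)(g[\rho])$ on $\Omega$. Then they are matched.
\end{lem}

\begin{proof}
The chain rule gives
\[
D\big((U-\wt U)(g[\rho])\big)=g'(\rho_{13})\,g'(\rho_{14})\,g'(\rho_{23})\,g'(\rho_{24})\ \big(DU-D\wt U\big)(g[\rho]).
\]
Since $g'>0$ on $(0,1)$, the image of $\Omega\cap(0,1)^6$ under $g[\cdot]$ is a non-empty open subset of $\Omega$ on which $DU=D\wt U$. Both sides are analytic and $\Omega$ is connected, so they agree on $\Omega$. In the same way, $K=\wt K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
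By Proposition \ref{prop:formula}, $\cA$ and $\wt\cA$ are matched. We prove by induction on $L$ that this implies (i)--(iv).

\emph{Removing the common input bias.} Let $g$ be whichever of $K_0,\wt K_0$ has the smaller bias. Then $K_0=K_0^*\circ g$ and $\wt K_0=\wt K_0^*\circ g$ for affine pgfs $K_0^*,\wt K_0^*$, one of which is the identity. By Lemma \ref{lem:change}, the two architectures remain matched when $K_0,\wt K_0$ are replaced by $K_0^*,\wt K_0^*$. The conclusions for the new pair imply those for the old pair. So we may assume that $\min(\be_0,\wt\be_0)=0$. Propositions \ref{prop:rectangle} and \ref{prop:triangle} now apply.

\emph{The case $L=1$.} Here $A=1$, so $\wt A$ is constant. No activation is affine, so this forces $\wt L=1$. Then $\wt A=1$ and $\mu=1$, and the two propositions give (ii)--(iv).

\emph{The case $L\geq2$.} Here $A$ is not constant, so $\wt L\geq2$. Sign changes do not alter $M_\psi$. By Proposition \ref{prop:triangle}, $\cM=\la_1(M_\vp-M_{\vp+c})$ for a constant $c$. This is a sum of functions each of which omits one of the four indices. So $W\cM$ is a sum of functions with leaves, and $D(W\cM)=0$. Therefore $D$ kills the difference between the sums over $\ell\geq2$ in $U$ and $\wt U$.

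Delete the first layer of both architectures. If $\mu\leq1$, give the shortened architectures the input biases $0$ and $1-\mu$, and set $g:=K_1$. If $\mu>1$, give them the input biases $1-1/\mu$ and $0$, and set $g:=\wt K_1$. In both cases, since $\wt K_1=1-\mu+\mu K_1$, the new input kernels composed with $g$ are $K_1$ and $\wt K_1$. So the sums over $\ell\geq2$ are the functions \eqref{eq:U} of the shortened architectures, evaluated at $g[\rho]$. Their output kernels composed with $g$ both equal $K$.

By Lemma \ref{lem:change}, the shortened architectures are matched, and the induction hypothesis applies to them. In particular their input biases agree, so $\mu=1$. Hence $\wt K_1=K_1$ and $\psi=\wt\vp_1$. Statements (i)--(iv) follow from Proposition \ref{prop:triangle} for the first layer, and from the induction hypothesis for the others.
\end{proof}

\section{Proof of Distinguishability, Theorem \ref{thm:onedraw}}
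\label{sec:proof-onedraw}

By Theorem \ref{thm:main}, either $K\neq\wt K$ or $D\ka\neq D\wt\ka$. We write $\Si:=\Si^L$.

\subsection{Four inputs}

\begin{proof}[Proof of Theorem \ref{thm:onedraw}(i)]
The characteristic function of $z(X)$ is $\Phi_n(u)=\E[e^{-\frac12u^T\Si u}]$. By Lemma \ref{lem:clt}, $\Phi_n(u)\to e^{-\frac12u^TK[\rho]u}$ and
\[
n\big(\Phi_n(\sqrt2u)-\Phi_n(u)^2\big)=n\,\var\big[e^{-\frac12u^T\Si u}\big]\longrightarrow\tfrac14\,e^{-u^TK[\rho]u}\,\var\big[u^T\Xi u\big].
\]
By \eqref{eq:kappa-Xi}, the coefficient of $u_1u_2u_3u_4$ in $\var[u^T\Xi u]$ is $8\ka(\rho)$. We also have $|\Phi_n-\wt\Phi_n|\leq2d_{TV}(z(X),\wt z(X))$. So if $n\,d_{TV}\to0$ along a subsequence, then $K[\rho]=\wt K[\rho]$ and $\ka(\rho)=\wt\ka(\rho)$. At least one of these analytic equations does not hold identically on $\Omega$, so the set of such $\rho$ has measure zero.
\end{proof}

\subsection{An estimator that concentrates on one network}

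Fix $\rho\in\Omega$ and a small $\delta>0$. For $\eta\in\{0,1\}^4$, let $\rho^\eta\in\Omega$ be obtained from $\rho$ by adding $\delta\eta$ to $(\rho_{13},\rho_{14},\rho_{23},\rho_{24})$. Define a discrete version of $D$ by
\[
\Delta F:=\sum_{\eta}(-1)^{|\eta|}F(\rho^\eta).
\]
It kills any function that fails to depend on one of these four variables.

For $1\leq m\leq T$ and each $\eta$, take a quadruple $x^{m,\eta}_1,\ldots,x^{m,\eta}_4$ with Gram matrix $\rho^\eta$. Place the $16T$ quadruples in mutually orthogonal subspaces of $\R^{64T}$. Set
\[
Y_m:=\sum_\eta(-1)^{|\eta|}\prod_{i=1}^4z\big(x^{m,\eta}_i\big),\qquad S:=\frac nT\sum_{m=1}^TY_m .
\]

\begin{lem}
\label{lem:estimator}
For every architecture, $\E[S]\to\Delta\ka$ and $\var[S]\leq Cn^2/T+o(1)$ as $n\to\infty$, uniformly in $T$.
\end{lem}

\begin{proof}
At every finite width, a joint cumulant of entries of $\Si$ depends only on the Gram matrix of the inputs that occur in it. By Wick's formula, the expected product of four outputs is their fourth cumulant plus three terms of the form $\E[\Si_{ij}]\E[\Si_{kl}]$. These three terms are killed by $\Delta$. So $\E[Y_1]$ is $\Delta$ applied to the finite width cumulant, and $n\E[Y_1]\to\Delta\ka$.

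The $Y_m$ are exchangeable and $\E[Y_1^2]=O(1)$, so it remains to prove that $\cov[Y_1,Y_2]=o(n^{-2})$. We obtain $\E[Y_1Y_2]$ by applying $\Delta$, once in each quadruple, to the expected product of eight outputs on two orthogonal quadruples. Expand this expectation by Wick's formula and then by the moment-cumulant formula. Each term is indexed by a pairing of the eight inputs together with a partition of the four pairs into blocks. It is a product over the blocks of joint cumulants of entries of $\Si$.

Such a term depends on the inner product of two inputs only if they lie in the same block. The edges $13,14,23,24$ connect the four inputs of a quadruple. So a term survives both applications of $\Delta$ only if each quadruple lies within one block. This leaves two cases.
\begin{itemize}
\item The blocks are the two quadruples. These terms sum to $\E[Y_1]\,\E[Y_2]$.
\item There is a single block. These terms are joint cumulants of four entries of $\Si$. They are $o(n^{-2})$, because $\sqrt n(\Si-K)$ converges with all moments to a Gaussian by Lemma \ref{lem:clt}.\qedhere
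\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onedraw}(ii)]
Suppose first that $D\ka\neq D\wt\ka$ at some $\rho$. Since $\delta^{-4}\Delta\ka\to D\ka(\rho)$ as $\delta\to0$, we can fix $\delta$ with $\Delta\ka\neq\Delta\wt\ka$. Take $T=\lceil B'n^2\rceil$, and guess the architecture according to which of these two numbers is closer to $S$. By Lemma \ref{lem:estimator} and Chebyshev's inequality, both error probabilities are at most $C'/B'+o(1)$. A large $B'$ gives the claim.

Otherwise $K(t)\neq\wt K(t)$ for some $t\in(0,1)$. Take $n$ mutually orthogonal pairs $(x,x')$ with $\langle x,x'\rangle=t$, and average $(z(x)-z(x'))^2$ over them. By Lemma \ref{lem:clt}, the differences $z(x)-z(x')$ for two distinct pairs converge, with all moments, to independent centred Gaussians of variance $2-2K(t)$. So the average converges in probability to $2-2K(t)$ under $\cA$, and to $2-2\wt K(t)$ under $\wt\cA$.
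\end{proof}

\appendix

\section{Extension across the boundary of a tube}
\label{app:extension}

In this appendix $\nu$ is normalized to have length $1$.

\begin{proof}[Proof of Lemma \ref{lem:extension}(a)]
Make a real orthogonal change of coordinates to $(\tau,\tau')\in\C\times\C^5$, centred at $p$, with $\tau=\nu\cdot(\rho-p)$. Since $\partial\Omega$ is smooth at $p$, the tube $\cT$ contains all points near $p$ with $\re\tau>C|\tau'|^2$. By transversality, the vector $u=(u_i)$ satisfies a linear system
\[
\partial_\tau u=\sum_{j=1}^5E_j\,\partial_{\tau'_j}u+E_0u+h
\]
whose coefficients $E_0,\ldots,E_5$ and $h$ are holomorphic on a fixed neighbourhood of $p$.

For small $\eps>0$, use the values of $u$ on $\{\tau=\eps,\ |\tau'|<\sqrt{\eps/C}\}$ as Cauchy data. For a linear system, the domain of existence in the Cauchy--Kovalevskaya theorem depends only on bounds for the $E_j$ and on the domains of the coefficients and data. Rescaling the coordinates by $\sqrt\eps$ keeps these bounds uniform. So there is a holomorphic solution on the ball of radius $c\sqrt\eps$ about $(\eps,0)$, with $c>0$ independent of $\eps$. By uniqueness it agrees with $u$ near the centre, and hence on the convex intersection of the ball with $\cT$. For $\eps<c^2$ the ball contains $p$.
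\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extension}(b)]
The boundary is smooth along the segment, with constant normal $\nu$. Choose $\delta>0$ so that, for every $s\in[-1,1]$, the open real ball of radius $2\delta$ about $p+se+2\delta\nu$ lies in $\Omega$. For complex $s$ with $|s|\leq1$, put $q(s):=p+se+\delta\nu$. The closed complex ball of radius $\delta$ about $q(s)$ then lies in $\cT\cup\{p+se\}$. Expand
\[
u\big(q(s)+w\big)=\sum_{k\geq0}P_k(s,w),
\]
where $P_k$ is homogeneous of degree $k$ in $w$ and holomorphic in $s$ near the closed unit disc.

Let $|w|=1$. For every $\delta_-<\delta$, Cauchy's estimates give $|P_k(s,w)|\leq C\delta_-^{-k}$ on $|s|=1$. Since $u$ is regular at $p+e$, there is a $\delta_+>\delta$ such that $|P_k(s,w)|\leq C\delta_+^{-k}$ on an arc around $s=1$. Let $\alpha>0$ be the normalized length of this arc. The function $\log|P_k(\cdot,w)|$ is subharmonic, so
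\[
|P_k(0,w)|\leq C\big(\delta_+^{\alpha}\,\delta_-^{1-\alpha}\big)^{-k}.
\]
For $\delta_-$ close to $\delta$, the quantity in brackets exceeds $\delta$. Thus the expansion at $q(0)$ converges on a ball of radius greater than $\delta$, and this ball contains $p$.
\end{proof}

\section{Proof of Lemma \ref{lem:clt}}
\label{app:clt}

Let $F_\ell(S)_{ij}:=\be_\ell+\E_{Z\sim\mathcal N(0,S)}[\vp_\ell(Z_i)\vp_\ell(Z_j)]$ and $S_\ell:=K_\ell[\rho]$, and put $\Si^0:=S_0$. Each $S_\ell$ is positive definite, and $S_\ell=F_\ell(S_{\ell-1})$. The map $F_\ell$ is analytic near $S_{\ell-1}$ and polynomially bounded on positive semi-definite matrices. So, for some $q\geq1$,
\[
\|F_\ell(S)-S_\ell\|\leq C\big(\|S-S_{\ell-1}\|+\|S-S_{\ell-1}\|^q\big).
\]
Write $\Si^\ell=F_\ell(\Si^{\ell-1})+N^\ell$. Given $\Si^0,\ldots,\Si^{\ell-1}$, the matrix $N^\ell$ is an average of $n_\ell$ i.i.d.\ centred matrices whose moments are polynomially bounded in $\Si^{\ell-1}$. By the Marcinkiewicz--Zygmund inequality and induction on $\ell$, all moments of $\sqrt n(\Si^\ell-S_\ell)$ are bounded in $n$. It therefore suffices to prove convergence in law.

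We have $\Si^{\ell-1}\to S_{\ell-1}$ in probability. By Lyapunov's central limit theorem, the conditional characteristic function of $\sqrt nN^\ell$ converges in probability to that of $\sqrt{\la_\ell}\,\zeta^\ell$. The delta method now gives, by induction,
\[
\sqrt n(\Si^\ell-S_\ell)\Rightarrow\Xi^\ell:=J_\ell\,\Xi^{\ell-1}+\sqrt{\la_\ell}\,\zeta^\ell,\qquad\Xi^0=0,
\]
where $J_\ell$ is the derivative of $F_\ell$ at $S_{\ell-1}$ and $\zeta^\ell$ is independent of $\Xi^{\ell-1}$.

The entry $F_\ell(S)_{ij}$ depends only on $S_{ij},S_{ii},S_{jj}$, and it is symmetric in the last two. Hence, for $i\neq j$,
\[
(J_\ell\Xi)_{ii}=\chi_\ell\,\Xi_{ii},\qquad
(J_\ell\Xi)_{ij}=f_\ell'\big(K_{\ell-1}(\rho_{ij})\big)\,\Xi_{ij}+e_\ell(\rho_{ij})\big(\Xi_{ii}+\Xi_{jj}\big),
\]
with $e_\ell$ real analytic on $(-1,1)$. Unrolling the recursion gives the stated formulas.\qed

\end{document}
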